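\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\eb}{{\sf eb}}
\newcommand{\nc}{{\sf nc}}
\newcommand{\clique}{{\sf clique}}
\newcommand{\mset}[1]{\{\!\!\{#1\}\!\!\}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{One Vertex at a Time:\\ A Short Proof of the Logical Characterization of EB-1WL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural networks that pass messages along edges and triangles are captured by the color-refinement test EB-1WL. Barcel\'o, Jogl, Kozachinskiy, Lanzinger, Neumann and Rojas proved that this test distinguishes the same graphs as CFOC$^3$, a three-variable counting logic whose variables range over cliques. We revisit their theorem and make three contributions.
(1)~We give a short, self-contained proof that needs no quantifier depth, logical types or normal forms. It rests on one lemma: equally colored cliques have equally colored one-vertex extensions.
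(2)~The same lemma gives a short proof that EB-1WL subsumes the test NC-1WL.
(3)~We show that EB-1WL has exactly the power of homomorphism counts from chordal graphs of treewidth at most two. Barcel\'o et al.\ proved one direction and asked for the other.
\end{abstract}

\section{Introduction}

The expressiveness of graph neural networks (GNNs) is commonly measured against the Weisfeiler--Leman (WL) tests \citep{xu,morris}. These tests can in turn be described by counting logics \citep{il,cfi} and by homomorphism counts \citep{dvorak,dgr}. \citet{eb} extended this picture to GNNs that keep their features on edges. Their central result is that the corresponding test, EB-1WL, has the same distinguishing power as the clique-based counting logic CFOC$^3$.

Most of their proof goes into showing that the logic sees no more than the test. The difficulty is that the test colors only edges, whereas formulas also speak about whole graphs, vertices and triangles. They handle this by a simultaneous induction on quantifier depth for the logical types of graphs, vertices and edges. In the inductive step, a formula is rewritten as a Boolean combination of four kinds of formulas, each kind is analyzed, and formulas with three free variables are decomposed again. This suggests a question: \emph{Can we compare the test with the logic without rewriting any formula?}

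\textbf{Our contributions.}
We can, by adapting the coloring instead of the formulas. We attach to every clique the table of the stable colors inside it. The table of a subclique is then a subtable, which takes care of all connectives. Cliques with equal tables extend by one vertex in the same ways (Lemma~\ref{lem:ext}), which takes care of all quantifiers. This yields the following.
\begin{enumerate}
\item We prove the logical characterization \citep[Theorem~2]{eb} from the definitions alone (Theorem~\ref{thm:logic}). The direction just discussed becomes an induction of a few lines over the grammar. In the other direction, a counting identity replaces the sentence that describes the color histogram of a graph. We also allow isolated vertices, which the original statement excludes.
\item We reuse the lemma to recover their comparison with NC-1WL (Theorem~\ref{thm:nc}) and their result on homomorphism counts. We also prove the converse of the latter, which they left open (Theorem~\ref{thm:hom}). The proof of Theorem~\ref{thm:logic} uses neither result.
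\end{enumerate}

\textbf{Related work.}
The only earlier proof of Theorem~\ref{thm:logic} that we know is that of \citet{eb}. We keep three observations from their paper and prove them again: an edge color determines the color of the reversed edge, a vertex can be labeled by the colors of its edges, and vertices can be counted by counting edges and dividing by the degree. Like them, we define color classes by formulas round by round, a method due to \citet{il} and \citet{cfi}. Treating counting quantifiers through bijections is the idea of the game of \citet{hella}, although we do not need the game itself. What we add is the use of tables, which removes the induction on types and its case analysis.

\citet{ss} characterize a color refinement on relational structures by guarded counting logic and by homomorphism counts from acyclic structures. These results are close analogues of Theorems~\ref{thm:logic} and~\ref{thm:hom} for a different test, and \citet{rwl} extend the second to bounded generalized hypertree width. For the converse in Theorem~\ref{thm:hom} we use the interpolation method of \citet{dvorak}; see also \citet{grs}.

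\section{Preliminaries}

\paragraph{Graphs.}
Graphs are finite, simple and undirected. Throughout, we compare two graphs $G$ and $H$ on disjoint vertex sets. A \emph{clique} of $G$ is a tuple $\bar u=(u_1,\dots,u_r)$ of pairwise adjacent vertices, where $r\ge0$. We write $N_G(\bar u)$ for the set of vertices of $G$ adjacent to every $u_i$; for the empty tuple this is all of $V(G)$. The same notation applies to $H$, and we drop the subscript when the graph is clear. An \emph{ordered edge} is a clique of length two, and $D$ denotes the set of all ordered edges of $G$ and of $H$.

\paragraph{WL tests.}
The test 1WL starts from a constant vertex coloring. In each round it appends to the color of $u$ the multiset of colors of the vertices $w\in N(u)$. The test NC-1WL of \citet{nc} also appends the multiset of color pairs of all $(w,w')$ with $w\in N(u)$ and $w'\in N(u,w)$. We write $\nc^{(\ell)}(u)$ for its color in round $\ell$. Either test \emph{distinguishes} $G$ and $H$ if their multisets of colors differ in some round.

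\section{Edge-based WL test}

We recall the test EB-1WL of \citet{eb}. Each $(u,v)\in D$ starts with the color $\eb^{(0)}(u,v)=1$, and
\begin{align}
\eb^{(\ell+1)}(u,v)=\Big(\,&\eb^{(\ell)}(u,v),\label{eq:old}\\
&\mset{\eb^{(\ell)}(u,w)\mid w\in N(u)},\label{eq:u}\\
&\mset{\big(\eb^{(\ell)}(u,w),\eb^{(\ell)}(v,w)\big)\mid w\in N(u,v)},\label{eq:uv}\\
&\mset{\eb^{(\ell)}(v,w)\mid w\in N(v)}\,\Big).\label{eq:v}
\end{align}
Each round partitions the finite set $D$ into \emph{color classes}. Each partition refines the previous one and depends only on it, so from some round $L$ on the partition stays the same. We call $\eb:=\eb^{(L)}$ the \emph{stable} coloring. Thus $\eb(u,v)$ determines $\eb^{(L+1)}(u,v)$, in the sense that elements of $D$ that agree on the former agree on the latter.

The graphs $G$ and $H$ are \emph{distinguishable by EB-1WL} if $|V(G)|\ne|V(H)|$ or some stable color occurs a different number of times in $G$ and in $H$. The second condition is the same as saying that their multisets of edge colors differ in some round.

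\section{The distinguishing power of EB-1WL}

We first prove the main theorem (Sec.~\ref{sec:logic}). We then apply its lemma to NC-1WL (Sec.~\ref{sec:nc}) and to homomorphism counts (Sec.~\ref{sec:hom}).

\subsection{Logical characterization}
\label{sec:logic}

For a tuple $\bar x$ of distinct variables, let $\clique(\bar x):=\bigwedge_{i<j}E(x_i,x_j)$, where $E$ is the adjacency relation. The notation $\phi(\bar x)$ means that $\bar x$ lists exactly the free variables of $\phi$.\footnote{The formula $\clique(x)$ is always true, and we regard $x$ as free in it. We need this convention only to count vertices. On graphs without isolated vertices, $\exists^{\ge1}y\,\clique(x,y)$ serves equally well.} The formulas of CFOC are generated by four rules:
\begin{enumerate}
\item $\clique(\bar x)$;
\item $\clique(\bar x)\wedge\neg\phi(\bar x)$;
\item $\clique(\bar z)\wedge(\phi(\bar x)\star\psi(\bar y))$, where $\star\in\{\wedge,\vee\}$ and $\bar z$ lists each variable of $\bar x$ or $\bar y$ once;
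\item $\clique(\bar x)\wedge\exists^{\ge k}y\,\phi(\bar x,y)$, where $k\ge1$ and the quantifier asks for at least $k$ witnesses.
\end{enumerate}
Here $\phi$ and $\psi$ are formulas already generated. We call the leading conjunct the \emph{guard}; because of it, a formula can hold only on cliques. The fragment CFOC$^3$ allows only three variable names, $x,y,z$. Two graphs are \emph{distinguishable by} CFOC$^3$ if some sentence of this fragment holds in exactly one of them.

\begin{theorem}[\citealp{eb}]
\label{thm:logic}
Two graphs are distinguishable by EB-1WL if and only if they are distinguishable by ${\rm CFOC}^3$.
\end{theorem}

\begin{proof}
\textbf{Part 1:} Suppose that EB-1WL does not distinguish $G$ and $H$. We extend the stable coloring to the diagonal and define the \emph{table} of a clique by
\[
\eb(u,u):=\mset{\eb(u,w)\mid w\in N(u)},\qquad
T(u_1,\dots,u_r):=\big(\eb(u_i,u_j)\big)_{1\le i,j\le r}.
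\]
A clique $\bar u$ of $G$ \emph{matches} a clique $\bar v$ of $H$ if $T(\bar u)=T(\bar v)$. The two empty cliques match. Corresponding subtuples of matching cliques, taken in any order, match as well.

\begin{lemma}
\label{lem:ext}
Suppose that EB-1WL does not distinguish $G$ and $H$. If $\bar u$ and $\bar v$ are matching cliques of length $r\le2$, then there is a bijection $\pi\colon N_G(\bar u)\to N_H(\bar v)$ such that $(\bar u,w)$ matches $(\bar v,\pi(w))$ for every $w$.
\end{lemma}

\begin{proof}
First, \emph{the stable color of an ordered edge $(u,v)$ determines its table}. It determines $\eb^{(L+1)}(u,v)$, whose components \eqref{eq:u} and \eqref{eq:v} are the diagonal entries. For the remaining entry, $\eb^{(\ell)}(u,v)$ determines $\eb^{(\ell)}(v,u)$ by induction on $\ell$: reversing the edge reverses it in \eqref{eq:old}, exchanges \eqref{eq:u} with \eqref{eq:v}, and flips the pairs in \eqref{eq:uv}.

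For $r\in\{1,2\}$, each entry of $T(\bar u,w)$ lies in $T(\bar u)$ or in some $T(u_i,w)$. So it suffices to find $\pi$ with $\eb(u_i,w)=\eb(v_i,\pi(w))$ for all $i$ and $w$. For $r=1$, it exists because the multisets $\eb(u_1,u_1)$ and $\eb(v_1,v_1)$ are equal. For $r=2$, it exists because $\eb^{(L+1)}(u_1,u_2)$ and $\eb^{(L+1)}(v_1,v_2)$ have the same component \eqref{eq:uv}.

For $r=0$, we need $G$ and $H$ to have equally many vertices $u$ with $\eb(u,u)=M$, for each multiset $M$. By the first paragraph, the ordered edges that start at such vertices form a union of stable color classes, so $G$ and $H$ have equally many of them. Each such vertex starts exactly $|M|$ ordered edges, and dividing by $|M|$ settles the case $M\ne\emptyset$. The case $M=\emptyset$ then follows from $|V(G)|=|V(H)|$.
\end{proof}

We show by induction over the four rules that \emph{matching cliques satisfy the same} CFOC$^3$ \emph{formulas}. The guard is true on both cliques, which settles rule~1. Rules~2 and~3 follow from the induction hypothesis, since corresponding subtuples match. In rule~4, the tuple $\bar x$ has at most two variables, so Lemma~\ref{lem:ext} applies to the matching cliques $\bar u$ and $\bar v$ assigned to it. As $\phi(\bar x,y)$ holds only on cliques, all witnesses lie in $N_G(\bar u)$ and $N_H(\bar v)$, respectively. By the induction hypothesis, $w$ is a witness in $G$ if and only if $\pi(w)$ is one in $H$, so the numbers of witnesses agree. This completes the induction. Since the empty cliques match, $G$ and $H$ satisfy the same sentences.

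\medskip
\noindent\textbf{Part 2:} Suppose that $G$ and $H$ satisfy the same CFOC$^3$ sentences. We first show that every color class $A\subseteq D$ of every round is defined by a CFOC$^3$ formula $\phi_A(x,y)$, where each ordered edge is evaluated in its own graph. In round $0$, take $\clique(x,y)$. By \eqref{eq:old}--\eqref{eq:v}, two ordered edges have the same color in round $\ell+1$ exactly when they agree on all the formulas
\[
\phi_A(x,y),\qquad
\exists^{\ge k}z\,\phi_A(x,z),\qquad
\exists^{\ge k}z\,\big(\phi_A(x,z)\wedge\phi_B(y,z)\big),\qquad
\exists^{\ge k}z\,\phi_A(y,z),
\]
where $A,B$ are classes of round $\ell$ and $1\le k\le|D|$. So each class of round $\ell+1$ is defined by a finite conjunction of these formulas and their negations. Here $\phi_A(x,z)$ and $\phi_A(y,z)$ arise by permuting the three variable names throughout $\phi_A(x,y)$. We have omitted the guards, which change nothing when $x$ and $y$ are adjacent.

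Now let $A$ be a stable color class, and put $d(u):=|\{v\mid(u,v)\in A\}|$. The number of ordered edges of $G$ in $A$ is
\[
\sum_{u\in V(G)}d(u)
=\sum_{k\ge1}\big|\{u\in V(G)\mid d(u)\ge k\}\big|
=\big|\{(j,k)\mid j,k\ge1,\ G\models\exists^{\ge j}x\,\exists^{\ge k}y\,\phi_A(x,y)\}\big|.
\]
The same identity holds for $H$, and the right-hand sides are equal by assumption. Finally, the sentences $\exists^{\ge j}x\,\clique(x)$ give $|V(G)|=|V(H)|$. Hence EB-1WL does not distinguish $G$ and $H$.
\end{proof}

\subsection{Expressivity}
\label{sec:nc}

Lemma~\ref{lem:ext} also yields the comparison in Theorem~1 of \citet{eb}. Our separating graphs have 8 vertices, where theirs have 16.

\begin{theorem}[\citealp{eb}]
\label{thm:nc}
EB-1WL distinguishes every pair of graphs that NC-1WL or 1WL distinguishes, as well as a pair that neither of them does.
\end{theorem}

\begin{proof}
Since NC-1WL refines 1WL, we only need to consider NC-1WL.

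\medskip
\noindent\textbf{Part 1:} Suppose that EB-1WL does not distinguish $G$ and $H$, and let $u$ and $v$ be matching vertices. Lemma~\ref{lem:ext} pairs the cliques $(u,w)$ bijectively with matching cliques that start at $v$. A second application does the same for the cliques $(u,w,w')$. Corresponding vertices of matching cliques match, so induction on $\ell$ shows that matching vertices have the same color $\nc^{(\ell)}$. The case $r=0$ of the lemma then gives a bijection $V(G)\to V(H)$ that preserves these colors.

\medskip
\noindent\textbf{Part 2:} Let $G$ be the complement of an $8$-cycle and $H$ the complement of two disjoint $4$-cycles. In both graphs each vertex has five neighbors. These span four cycle edges, and hence six edges of the complement. So in every round NC-1WL gives all $16$ vertices the same color. Two adjacent vertices have four common neighbors exactly when they have the same two cycle neighbors. This happens in $H$ but not in $G$, so EB-1WL distinguishes the graphs in its first round.
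\end{proof}

\subsection{Distinguishing power based on homomorphism counts}
\label{sec:hom}

Let $\hom(F,G)$ be the number of \emph{homomorphisms} from $F$ to $G$, that is, of maps $V(F)\to V(G)$ that send edges to edges. Let $\mathcal C$ be the class of graphs of treewidth at most two that are \emph{chordal}, meaning that all their induced cycles are triangles. We use two standard facts \citep{rose,diestel}. First, every nonempty $F\in\mathcal C$ has a vertex $q$ whose neighbors form a clique of at most two vertices, and $F-q\in\mathcal C$. Second, gluing two graphs of $\mathcal C$ along a vertex or along an edge gives a graph of $\mathcal C$.

The ``if'' direction below is Theorem~3 of \citet{eb}. The ``only if'' direction answers the question in their conclusion.

\begin{theorem}
\label{thm:hom}
Graphs $G$ and $H$ are distinguishable by EB-1WL if and only if $\hom(F,G)\ne\hom(F,H)$ for some $F\in\mathcal C$.
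\end{theorem}

\begin{proof}
\textbf{Part 1:} Suppose that EB-1WL does not distinguish $G$ and $H$. As in the original proof, we add the vertices of $F\in\mathcal C$ one at a time. We construct a bijection $h\mapsto h'$ from the homomorphisms $F\to G$ to the homomorphisms $F\to H$ such that $h(\bar p)$ matches $h'(\bar p)$ for every clique $\bar p$ of $F$. This is trivial if $F$ has no vertices. Otherwise, take $q$ as above and let $\bar p$ list its neighbors. A homomorphism $F\to G$ consists of a homomorphism $h\colon F-q\to G$ and an image $w\in N_G(h(\bar p))$ for $q$. We send $(h,w)$ to $(h',\pi(w))$, where $h'$ comes from the induction hypothesis and $\pi$ from Lemma~\ref{lem:ext} for $h(\bar p)$ and $h'(\bar p)$. This is a bijection. It has the required property because every clique of $F$ lies in $F-q$ or in $(\bar p,q)$.

\medskip
\noindent\textbf{Part 2:} Suppose that $\hom(F,G)=\hom(F,H)$ for all $F\in\mathcal C$. For a graph $F\in\mathcal C$ with a chosen ordered edge, its \emph{root}, and for $(u,v)\in D$, let $f_F(u,v)$ count the homomorphisms from $F$ to the graph containing $(u,v)$ that send the root to $(u,v)$. Let $\mathcal A\subseteq\mathbb R^D$ be the linear span of all the functions $f_F$. The sum of $f_F$ over the ordered edges of $G$ is $\hom(F,G)$, and likewise for $H$. Hence every function in $\mathcal A$ has the same sum on $G$ as on $H$.

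A single edge gives $1\in\mathcal A$. If $f,g\in\mathcal A$, then $\mathcal A$ also contains the four functions that send $(u,v)$ to
\[
f(u,v)\,g(u,v),\qquad
\sum_{w\in N(u)}f(u,w),\qquad
\sum_{w\in N(u,v)}f(u,w)\,g(v,w),\qquad
\sum_{w\in N(v)}f(v,w).
\]
By linearity in each argument, it suffices to check this for $f=f_F$ and $g=f_{F'}$. For the product, glue $F$ and $F'$ along their roots. For the first and last sums, take a new root edge $(p,q)$ and identify the first root vertex of $F$ with $p$ or with $q$, respectively. For the middle sum, take a new triangle $(p,q,s)$ with root $(p,q)$, and identify the roots of $F$ and $F'$ with $(p,s)$ and $(q,s)$.

We claim that $\mathcal A$ contains the indicator function of every color class of every round. This holds in round $0$. Assume it for round $\ell$. Applying the three sums to these indicators gives the multiplicities in \eqref{eq:u}--\eqref{eq:v}. So each class of round $\ell+1$ is a finite intersection of sets $\{e\in D\mid f(e)=a\}$ with $f\in\mathcal A$. The indicator of such a set is
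\[
\prod_{b\in f(D)\setminus\{a\}}\frac{f-b}{a-b},
\]
and closure under products proves the claim. Thus every stable color occurs equally often in $G$ and in $H$. The one-vertex graph $F$ gives $|V(G)|=|V(H)|$.
\end{proof}

\section{Conclusion, Limitations and Future work}

Once the stable edge colors are arranged into tables, cliques with equal tables can be extended in step, one vertex at a time, up to triangles. This property shows that EB-1WL subsumes CFOC$^3$, NC-1WL, and homomorphism counts from chordal graphs of treewidth at most two. The converses for the logic and for homomorphism counts come from expressing the update rule in each formalism.

\emph{Limitations.} We work with the stable coloring of a fixed pair of graphs, which is all that Theorem~\ref{thm:logic} requires. The auxiliary lemmas of \citet{eb} also relate the number of rounds to quantifier depth, and we do not track this relation.

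\emph{Future work.} Our proof of Theorem~\ref{thm:hom} makes no attempt to keep the distinguishing graph $F$ small. It would be useful to know how large $F$ must be in terms of $G$ and $H$.

\end{document}
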